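# The cost of accurate resampling for multiple changepoint problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Stratified rejection control approximates the posterior distribution of a changepoint model by resampling those candidate changepoints whose weights fall below a threshold. We ask how many particles it keeps when the threshold is small enough for the answer to be accurate, and how many are really needed. We consider $n$ observations, geometric segment lengths with mean $L\le n$, and observations that are independent and identically distributed within a segment given a regular $d$-dimensional parameter. Error is the total variation distance from the joint posterior of the changepoints, averaged over data from the model. Once this error is below a model-dependent constant, every constant threshold keeps on average at least of order $\sqrt L$ particles if $d=1$, and $\log L$ if $d=2$. With a bounded expected number of changepoints, the total cost is therefore at least of order $n^{3/2}$ or $n\log n$. The remedy is to multiply the threshold by the age of the particle. The filter remains unbiased, and it achieves error $\varepsilon$ with an average of $O[\{n/(L\varepsilon)\}^{2/d}]$ particles, outside an event of probability at most $\varepsilon$. Provided that $\varepsilon<1/8$ and $\{n/(L\varepsilon)\}^{2/d}\le L$, no on-line algorithm that works by deleting candidates can improve on this by more than a constant factor.

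*Keywords*: Computational cost; Particle filtering; Rejection control; Sequential Monte Carlo methods; Total variation distance

## 1. Introduction

For many changepoint models the posterior distribution can be calculated exactly by a filter that holds one particle for each possible position of the most recent changepoint. The cost is quadratic in the number of observations, so in practice particles must be deleted. Fearnhead and Liu (2007) proposed stratified rejection control (SRC) for this purpose, building on the rejection control (RC) of Liu *et al.* (1998). Particles with weight below a threshold $\alpha$ are resampled without bias, and the filter thereby selects its own size. The method has since been used for other segmentation problems (e.g. Bardwell and Fearnhead (2017)).

SRC holds at most $1+1/\alpha$ particles, so for fixed $\alpha$ its cost is linear. However, a new particle starts with a weight comparable with the prior probability of a change, so $\alpha$ must decrease as segments become longer. Fearnhead and Liu (2007) plotted the number of particles kept in their examples. We have found no analysis of this number, or of whether it is larger than the problem requires.

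The optimality theory for resampling concerns a single step (Fearnhead and Clifford, 2003; Fearnhead and Liu, 2007; Li *et al.*, 2022), and takes no account of how long a surviving particle will have to be updated. Other ways of limiting the cost include discarding improbable candidates (Adams and MacKay, 2007) and merging them (Yang *et al.*, 2026). The closest guarantees that we know of are for other targets. Lai and Xing (2011) keep the most recent and the most probable candidates, and obtain efficient parameter estimates with a number of candidates that grows as changes become rarer. György *et al.* (2012) bound prediction regret with $O(\log n)$ candidates, and Romano *et al.* (2023) maximize a likelihood ratio exactly with an expected $O(\log n)$ candidates.

We study the joint posterior of the changepoints, with error averaged over data from the model. For geometric segment lengths and regular segment models, we obtain three results.

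(a) With one or two parameters per segment, the cost per observation of an accurate constant threshold is unbounded as the mean segment length grows.

(b) There is a lower bound on the cost of every on-line deletion algorithm, which depends on the accuracy, the dimension and the expected number of changepoints.

(c) A threshold proportional to the age of the particle attains this bound up to a constant factor, over the range given in corollary 1. For a bounded expected number of changepoints and fixed accuracy, the number of particles is then bounded, however long the series.

Our proofs borrow the change of measure behind conditional particle filters (Andrieu *et al.*, 2010; Whiteley *et al.*, 2009), prior mass bounds on marginal likelihoods (Ghosal *et al.*, 2000) and tests with scale-dependent critical values (Dümbgen and Spokoiny, 2001). Comparing a weight with the computation already spent on it echoes the rent-or-buy rule of Karlin *et al.* (1988).

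Section 2 defines the models and algorithms, and Section 3 states the results. Section 4 treats three examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Models and notation

We observe $\mathbf y_{1:n}$. Each of the times $1,\dots,n-1$ is a changepoint independently with probability $p=1/L$, where $2\le L\le n$. A changepoint at $j$ means that a new segment begins with $y_{j+1}$. Segments have independent parameters with prior $\Pi$. Given its parameter $\theta$, the observations in a segment are independent with density $f_\theta$. Write

$$
P(s,t)=\int\prod_{i=s+1}^{t}f_\theta(y_i)\,\Pi(\mathrm d\theta).
$$

Let $C_t$ be the last changepoint before $t$, or 0 if there is none. The path $C=C_{1:n}$ determines the segmentation. We write $\pi$ for its posterior given $\mathbf y_{1:n}$, and $\pi_t(j)=\Pr(C_t=j\mid\mathbf y_{1:t})$. The marginal density of $\mathbf y_{1:t}$ is $Z_t$. The *age* of particle $j$ at time $t$ is $t-j$.

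### 2.1. Error and cost

A *deletion algorithm* chooses sets of particles $S_t\subseteq S_{t-1}\cup\{t-1\}$, with $S_0=\emptyset$. The set $S_t$ may depend in any way on the model, on $\mathbf y_{1:t}$ and on independent random numbers $\omega_1,\dots,\omega_t$. A path $c$ is *retained* if $c_t\in S_t$ for all $t$. The algorithm returns a distribution $\hat\pi$ on retained paths. Define

$$
\mathrm{err}=E\|\hat\pi-\pi\|,\qquad W=\sum_{t=1}^n|S_t|,\qquad \mathrm{cost}=E(W)/n .
$$

Here $\|\cdot\|$ is total variation distance, taken to be 1 if nothing is returned. Expectations are over both the model and the random numbers. Let $\ell$ be the probability that the true path is not retained. Since $\|\hat\pi-\pi\|$ is at least the posterior probability of the deleted paths, $\mathrm{err}\ge\ell$.

### 2.2. Rejection control

We allow a threshold $\alpha_k>0$ for each age $k$. At time $t$ the candidates have unnormalized weights $\gamma_t(j)$, with total $\Gamma_t$, starting from $\gamma_1(0)=P(0,1)$.

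*Step 1*: set $w_t(j)=\gamma_t(j)/\Gamma_t$ and $\rho_t(j)=\min\{1,w_t(j)/\alpha_{t-j}\}$.

*Step 2*: draw indicators $I_t(j)$ with means $\rho_t(j)$. Set $S_t=\{j:I_t(j)=1\}$ and give each survivor the weight $\gamma_t^+(j)=\gamma_t(j)/\rho_t(j)$. Let $\Gamma_t^+$ be the new total.

*Step 3*: on observing $y_{t+1}$, set

$$
\gamma_{t+1}(j)=(1-p)\,\gamma_t^+(j)\,\frac{P(j,t+1)}{P(j,t)}\quad(j\in S_t),\qquad \gamma_{t+1}(t)=p\,\Gamma_t^+P(t,t+1).
$$

Absent particles have weight 0, and a filter whose total weight reaches 0 stays empty. The output $\hat\pi$ is the law of backward simulation from the stored weights $\gamma_t^+$.

RC draws the indicators independently. SRC lays intervals of lengths $\rho_t(j)<1$ end to end in time order, and keeps the particles whose intervals meet a uniformly shifted copy of the integers (Carpenter *et al.*, 1999). With $\alpha_k\equiv\alpha$ this is the algorithm of Fearnhead and Liu (2007), and then $\Gamma_t^+\le(1+\alpha)\Gamma_t$ for every draw.

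### 2.3. Conditions on the segment model

Let $B_k(\theta)$ be the set of $\theta'$ for which the laws of $k$ observations under $\theta$ and $\theta'$ are within total variation distance $1/16$. Let $a(k)$ be the largest number such that

$$
\Theta_k=\{\theta:\Pi\{B_k(\theta)\}\ge a(k)\}
$$

has prior probability at least $\frac12$. Thus $a(k)$ is the median chance that a change is too small to be seen in $k$ observations. We call the model *regular of dimension $d$* if the following conditions hold.

*Condition 1.* There is $\kappa_0>0$ such that $a(k)\ge\kappa_0k^{-d/2}$ for all $k\ge1$.

*Condition 2.* There are constants $K_0$ and $r_0\ge1$ and, for each $r\ge r_0$, a statistic $D_r(\mathbf x,\mathbf x')$ of two blocks of $r$ observations, such that for all $z\ge1$:

(a) if both blocks come from one segment, with $\theta\sim\Pi$, then $\Pr(D_r>z)\le K_0z^{-6}$;

(b) for any fixed $\mathbf x$, if $\mathbf x'$ comes from a segment with $\theta\sim\Pi$, then $\Pr(D_r\le z)\le K_0(z/\sqrt r)^d$.

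Both conditions are checked for standard models in Section 4. Below, $K$ and $\kappa$ are positive constants that depend only on the segment model, and may change from line to line.

## 3. The cost of approximate inference

### 3.1. Error over a whole run

Our first result bounds both error and work in terms of the exact filter. Define

$$
V=\sum_{t=1}^n\sum_{j=0}^{t-1}E\min\{1,\pi_t(j)/\alpha_{t-j}\}.\tag{1}
$$

Let $\mathcal U$ be the event that the true particle never falls below its threshold, so that $w_t(C_t)\ge\alpha_{t-C_t}$ for all $t\le n$.

**Theorem 1.** For RC or SRC with any thresholds, $E(\Gamma_n^+\mid\mathbf y_{1:n})=Z_n$, and

$$
\mathrm{err}\le2\Pr(\mathcal U^c),\qquad E|\Gamma_n^+/Z_n-1|\le2\Pr(\mathcal U^c),\qquad E(W\mathbb 1_{\mathcal U})\le V .
$$

Furthermore,

(a) if $\alpha_k=\alpha$ then $\Pr(\mathcal U^c)\le n\alpha$, and

(b) if $\alpha_k=\eta k$ then $\Pr(\mathcal U^c)\le\eta(n+V)$.

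The proof is in Appendix A. It uses neither the geometric prior nor independence within segments, so theorem 1 holds for the whole class of models in section 2 of Fearnhead and Liu (2007).

### 3.2. A lower bound for every deletion algorithm

An algorithm with $m$ particles must abandon most candidates within $O(m)$ steps. It will then lose true changes that cannot be seen in that time.

**Theorem 2.** If a deletion algorithm has $\mathrm{cost}\le m$, then for every positive integer $k$ with $64m\le k\le L/2$,

$$
\mathrm{err}\ge\min\{1/8,\;np\,a(k)/16\}.
$$

The proof is in Appendix B. No regularity condition is needed.

### 3.3. Constant thresholds

**Theorem 3.** Consider RC or SRC with $\alpha_k\equiv\alpha$.

(a) If $\Pr(S_n\neq\emptyset)\ge7/8$, then

$$
\mathrm{cost}\ge\frac1{1240}\sum_{1\le k\le\min(L/2,\,1/\alpha)}\min\{1,\;a(k)\,p/\alpha\}.
$$

(b) If $\mathrm{err}<a(1)/16$, then $\alpha<32p$ and

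$$
\mathrm{cost}\ge\frac1{40000}\sum_{1\le k\le L/32}a(k).
$$

In particular, under condition 1 and for $L\ge32$, the cost in (b) is at least $\kappa\sqrt L$ if $d=1$ and at least $\kappa\log L$ if $d=2$.

The proof is in Appendix C. The following rough argument explains the result. A false candidate of age $k$ has posterior probability of about $pk^{-d/2}$. Resampling is unbiased and holds small weights near $\alpha$, so the candidate is still present with probability about $(p/\alpha)k^{-d/2}$. This lifetime distribution has infinite mean when $d\le2$, and is cut off only by the end of the segment. Stratification changes which particles survive together, but it does not remove this tail.

### 3.4. Thresholds proportional to age

We propose taking

$$
\alpha_k=\eta k.\tag{2}
$$

A particle is then resampled once its weight falls below $\eta$ times the number of updates that it has received. This needs no extra likelihood evaluations, and it has a single tuning constant.

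**Theorem 4.** Assume condition 2. Let $0<\eta\le p$ and put $m=(p/\eta)^{2/(d+2)}$. Then RC or SRC with thresholds (2) satisfies

$$
\mathrm{err}\le2\Pr(\mathcal U^c)\le Knp\,m^{-d/2},\qquad E(W\mathbb 1_{\mathcal U})\le Kmn .
$$

If in addition the run is abandoned as soon as $W$ would exceed $1/\eta$, then $\mathrm{err}\le Knp\,m^{-d/2}$ and $\mathrm{cost}\le Km$.

The proof is in Appendix D. The limit on $W$ serves only to control the work on the event $\mathcal U^c$, and it sacrifices exact unbiasedness. The algorithm does not use the statistics $D_r$.

**Corollary 1.** Assume that the model is regular of dimension $d$. Let $0<\varepsilon<1/8$, put $m^*=(np/\varepsilon)^{2/d}$ and suppose that $m^*\le L$. Among deletion algorithms with $\mathrm{err}\le\varepsilon$, the least cost lies between $\kappa m^*$ and $Km^*$. The upper bound is attained by thresholds (2) with the limit on $W$.

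For $L=n$ and a small fixed $\varepsilon$, the bounds on expected total work $E(W)$ compare as follows, up to constants and for large $n$.

| Dimension | Any constant threshold | Thresholds (2), with the limit on $W$ | Any deletion algorithm |
|---|---|---|---|
| $d=1$ | at least $n^{3/2}$ | at most $n\varepsilon^{-2}$ | at least $n\varepsilon^{-2}$ |
| $d=2$ | at least $n\log n$ | at most $n\varepsilon^{-1}$ | at least $n\varepsilon^{-1}$ |

## 4. Examples

Condition 1 holds if $\theta$ ranges over an open subset of $\mathbb R^d$, the prior density is continuous and positive, and $\sqrt{f_\theta}$ is locally Lipschitz in $L^2$. To see this, take a compact set of prior probability at least $\frac12$. Squared Hellinger distance is subadditive over observations, so for $\theta$ in this set $B_k(\theta)$ contains a ball of radius $\kappa/\sqrt k$. This covers all three examples, and it remains to check condition 2.

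### 4.1. Changes in a Gaussian mean

Let $y_t\sim N(\mu,\mathbf I_d)$ with $\mu\sim N(0,\delta^2\mathbf I_d)$, and take $D_r=\sqrt r\,|\bar x'-\bar x|$. Condition 2(a) is a Gaussian tail bound. Condition 2(b) holds because the density of $\bar x'$ is bounded uniformly in $r$.

For this model, the power of $L$ in theorem 3 is the right one.

**Theorem 5.** In the Gaussian mean model, RC or SRC with a constant threshold $\alpha\le p$ satisfies

$$
E(W\mathbb 1_{\mathcal U})\le Kn\,(p/\alpha)\,L^{\max(1-d/2,\,0)}\{\log(2L)\}^K .
$$

The proof is in Appendix E. Recall that $\Pr(\mathcal U^c)\le n\alpha$.

### 4.2. Binary sequences

Let the observations be Bernoulli, with a beta prior whose parameters are both at least 1. This is a natural model for C+G content recorded base by base. Take $D_r=\sqrt r\,|\bar x'-\bar x|$. Hoeffding's inequality gives condition 2(a). The prior density is bounded, so each value of $\bar x'$ has probability at most $K/(r+1)$. At most $3z\sqrt r$ values satisfy $D_r\le z$, which gives condition 2(b) with $d=1$.

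### 4.3. Changes in mean and variance

The isochore model of Fearnhead and Liu (2007) has $y_t\sim N(\mu,\sigma^2)$, with an inverse gamma prior for $\sigma^2$ and, after centring, $\mu\mid\sigma\sim N(0,\delta^2\sigma^2)$. For $r\ge16$, write $s^2$ and $s'^2$ for the sample variances and take

$$
D_r=\sqrt r\,\max\{|\bar x'-\bar x|/s',\;|\log(s'^2/s^2)|\},
$$

with $D_r=\infty$ if $s=0$. Within one segment the two terms are the absolute values of $\sqrt2\,t_{r-1}$ and $\sqrt r\log F_{r-1,r-1}$ variables. Their sixth moments are bounded in $r$, which gives condition 2(a).

For condition 2(b), put $u=z/\sqrt r$. Given $\sigma$ and $s'$, the probability that $|\bar x'-\bar x|\le us'$ is at most $us'/(\delta\sigma)$. The ratio $s'/\sigma$ is independent of $\sigma$ and has mean at most 1, and $\log\sigma^2$ has a bounded density. Hence $\Pr(D_r\le z)\le Ku^2$, and the model is regular of dimension 2.

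## 5. Discussion

Bounding the error of each resampling step by the same amount ignores the future cost of the particles that survive. In one and two dimensions this matters, because the evidence against a false candidate accumulates so slowly. Scaling the threshold by age corrects for it while keeping the likelihood estimate unbiased.

Our guarantees are averages under a correctly specified model, and do not apply to an arbitrary fixed data set. The joint total variation error is also stricter than the Kolmogorov–Smirnov error of a single filtering distribution, for which a larger threshold may suffice; theorem 3(a) does not depend on this choice. Because the error concerns the whole segmentation, theorem 4 is informative only when $np\,m^{-d/2}$ is small. It is not a time-uniform result for a fixed number of particles.

The lower bounds do not cover algorithms that merge candidates or revisit old data. For $d\ge3$ we have not determined whether a constant threshold can have bounded cost; theorem 5 shows that in the Gaussian mean model it loses at most logarithmic factors in $L$. Finally, we have not optimized constants or run simulations, so the segment length at which thresholds (2) begin to pay in practice is still to be measured.

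## Appendix A: Proof of theorem 1

For a path $c$ define

$$
\xi_t(c)=\prod_{s\le t}I_s(c_s)/\rho_s(c_s),
$$

taken to be 0 once an indicator vanishes. Let $f(c_{1:t},\mathbf y_{1:t})$ be the joint density of path and data. Induction on steps 1–3 gives

$$
\gamma_t(j)=\sum_{c_{1:t}:\,c_t=j}f(c_{1:t},\mathbf y_{1:t})\,\xi_{t-1}(c),\tag{3}
$$

and the same formula for $\gamma_t^+(j)$ with $\xi_t$ in place of $\xi_{t-1}$. The backward simulation probabilities telescope, giving $\hat\pi(c)\propto\pi(c)\xi_n(c)$.

If a path has positive density and has been retained so far, equation (3) shows that $\rho_t(c_t)>0$. Hence, given the data, $\xi_t(c)$ is a martingale with mean 1. This proves $E(\Gamma_n^+\mid\mathbf y_{1:n})=Z_n$.

Let $Q$ have density $\xi_n(C)$ with respect to $\Pr$, and let $\mathcal F_t$ be generated by $\mathbf y_{1:t}$ and $\omega_{1:t-1}$.

**Lemma 1.** The law of $(C,\mathbf y_{1:n})$ is the same under $Q$ and $\Pr$. Also $Q(C_t=j\mid\mathcal F_t)=w_t(j)$, and

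$$
E\{\xi_{t-1}(C)\rho_t(j)\}=E_Q\{\rho_t(j)\}\le E\min\{1,\pi_t(j)/\alpha_{t-j}\}.\tag{4}
$$

*Proof.* The first claim and the equality in (4) follow from the martingale property. For bounded $\mathcal F_t$-measurable $X$, equation (3) gives

$$
E_Q(X\mathbb 1_{\{C_t=j\}})=E\{X\xi_{t-1}(C)\mathbb 1_{\{C_t=j\}}\}=E\{X\gamma_t(j)/Z_t\}.
$$

Summing over $j$ gives $E_Q(X)=E(X\Gamma_t/Z_t)$, and the second claim follows. Thus $E_Q\{w_t(j)\mid\mathbf y_{1:t}\}=\pi_t(j)$, and Jensen's inequality completes (4). ∎

*Error.* Put $\nu(c)=\pi(c)\xi_n(c)$, which has total mass $\Gamma_n^+/Z_n$. Both $\|\hat\pi-\pi\|$ and $|\Gamma_n^+/Z_n-1|$ are at most $\sum_c|\nu(c)-\pi(c)|$. The mean of this sum is $E|\xi_n(C)-1|$. Now $\xi_n(C)$ has mean 1 and is either 0 or at least 1, so

$$
E|\xi_n(C)-1|=2\ell\le2\Pr(\mathcal U^c).
$$

*Work.* Let $\mathcal U_{t-1}$ be the event that the true particle has not fallen below its threshold by time $t-1$. On this event $\xi_{t-1}(C)=1$. Therefore

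$$
E\{\mathbb 1_{\mathcal U}I_t(j)\}\le E\{\mathbb 1_{\mathcal U_{t-1}}\rho_t(j)\}\le E\{\xi_{t-1}(C)\rho_t(j)\}.
$$

Summing (4) gives $E(W\mathbb 1_{\mathcal U})\le V$.

*Parts (a) and (b).* Since $\xi_n(C)=1$ on $\mathcal U$, we have $\Pr(\mathcal U^c)=Q(\mathcal U^c)$. Let $T_j$ be the first $t>j$ with $w_t(j)<\alpha_{t-j}$. On $\mathcal U^c$ there is a $j$ with $T_j\le n$ and $C_{T_j}=j$. The event $\{T_j=t\}$ is in $\mathcal F_t$, so lemma 1 gives

$$
Q(\mathcal U^c)\le\sum_{j=0}^{n-1}E_Q\{w_{T_j}(j);\,T_j\le n\}\le\sum_{j=0}^{n-1}E_Q(\alpha_{T_j-j};\,T_j\le n).
$$

This proves (a). For (b), note that $\rho_t(j)=1$ for $j<t<T_j$. So $T_j-j\le1+\sum_{t=j+1}^n\rho_t(j)$ when $T_j\le n$, and we apply (4). ∎

## Appendix B: Proof of theorem 2

Let $R_j$ be the event that $C_t\in S_t$ for all $t\le j$.

**Lemma 2.** For any deletion algorithm with $\ell\le1/8$, and any $1\le k\le L/2$,

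$$
\ell\ge\frac{p\,a(k)}2\sum_{j=1}^{n-k}\Big\{\frac5{16}-2\Pr(R_j,\ j\in S_{j+k})\Big\}.
$$

*Proof.* Let $\theta_j$ be the parameter of the segment containing $y_j$, so $\theta_j\sim\Pi$. Condition on $C_{1:j}$, $\theta_j$, $\mathbf y_{1:j}$ and all the random numbers. Let $q_j(\theta')$ be the conditional probability that $j\notin S_{j+k}$ when the next $k$ observations are drawn from $f_{\theta'}$.

The events

$$
M_j=R_j\cap\{C_{j+k}=j,\ j\notin S_{j+k}\}
$$

are disjoint, because $M_j$ implies that the true path is first lost in the segment that follows changepoint $j$. Hence $\ell\ge\sum_j\Pr(M_j)$.

For $\theta'\in B_k(\theta_j)$ we have $q_j(\theta')\ge\{q_j(\theta_j)-1/16\}_+$. Let $F=R_j\cap\{\theta_j\in\Theta_k\}$, so that $\Pr(F)\ge3/8$. As $(1-p)^k\ge\frac12$,

$$
\begin{aligned}
\Pr(M_j)&=p(1-p)^{k-1}E\Big\{\mathbb 1_{R_j}\int q_j(\theta')\,\Pi(\mathrm d\theta')\Big\}\\
&\ge\tfrac12p\,a(k)\,E[\mathbb 1_F\{q_j(\theta_j)-1/16\}_+]\\
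&\ge\tfrac12p\,a(k)\Big(\tfrac5{16}-E[\mathbb 1_{R_j}\{1-q_j(\theta_j)\}]\Big).
\end{aligned}
$$

Finally, consider the event that none of $j,\dots,j+k-1$ is a changepoint. It gives

$$
(1-p)^kE[\mathbb 1_{R_j}\{1-q_j(\theta_j)\}]\le\Pr(R_j,\ j\in S_{j+k}).\qquad∎
$$

To prove theorem 2 we may assume that $\ell\le1/8$. A particle that reaches age $k$ contributes at least $k$ to $W$, so

$$
\sum_j\Pr(j\in S_{j+k})\le mn/k\le n/64 .
$$

Since $n-k\ge n/2$, lemma 2 gives $\ell\ge\frac12p\,a(k)(5n/32-n/32)=np\,a(k)/16$. ∎

## Appendix C: Proof of theorem 3

*Part (a).* Fix $k\le\min(L/2,1/\alpha)$ and $1\le j\le n-k$. We shall show that

$$
\Pr(j\in S_{j+k})\ge\min\{1,a(k)p/\alpha\}/620.\tag{5}
$$

Summing over $j$ and $k$, with $n-k\ge n/2$, then proves (a).

With probability at least $3/8$, both $\theta_j\in\Theta_k$ and $S_j\ne\emptyset$. Independently, with probability at least $\frac12$, none of $j,\dots,j+k-1$ is a changepoint. Work on these events, and condition on $\theta_j=\theta$, $\mathbf y_{1:j}$ and $\omega_{1:j}$. Call the conditional law $\Pr^*$. Under it the next $k$ observations are independent with density $f_\theta$.

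For $j<t\le j+k$, write $f_\theta^{(t)}=\prod_{i=j+1}^tf_\theta(y_i)$ and define

$$
\Lambda_t=\frac{P(j,t)}{f_\theta^{(t)}},\qquad X_t=\frac{\Gamma_t}{\Gamma_j^+f_\theta^{(t)}},\qquad \zeta_t=\prod_{s=j+1}^t\frac{I_s(j)}{\rho_s(j)},
$$

with $\zeta_j=1$. For $\Pi$-almost every $\theta$ we have $\Lambda_t>0$ almost surely, so $\zeta_t$ is a martingale with mean 1 given the data.

Let $\Pr^\dagger$ have density $\zeta_{j+k}$ with respect to $\Pr^*$. Under $\Pr^\dagger$ each new observation still has conditional density $f_\theta$, and each resampling step is conditioned on keeping $j$. Moreover

$$
{\Pr}^*(j\in S_{j+k})=E^\dagger(1/\zeta_{j+k}).\tag{6}
$$

Step 3 gives $w_t(j)=\zeta_{t-1}\,p(1-p)^{t-j-1}\Lambda_t/X_t$. While $j$ survives, $\zeta_t=\zeta_{t-1}\max\{1,\alpha/w_t(j)\}$. Therefore

$$
\zeta_{j+k}\le\max\Big\{1,\ \frac{2\alpha\max_tX_t}{p\min_t\Lambda_t}\Big\}.\tag{7}
$$

We first bound $X_t$. We have $E^\dagger(\Gamma_t^+\mid\mathcal F_t)\le(1+\alpha)\Gamma_t$. For SRC this holds for every draw. For RC the other weights remain unbiased, and that of $j$ rises by at most $\alpha\Gamma_t$. Also $\Gamma_{t+1}$, as a function of $y_{t+1}$, integrates to $\Gamma_t^+$. It follows that $(1+\alpha)^{-(t-j-1)}X_t$ is a non-negative supermartingale under $\Pr^\dagger$, with initial mean at most 1. Since $\alpha k\le1$, the maximal inequality gives

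$$
{\Pr}^\dagger(\max_tX_t>8\mathrm e)\le1/8 .
$$

Next we bound $\Lambda_t$. For $\theta'\in B_k(\theta)$, let $F(\theta')$ be the event that $f_{\theta'}^{(t)}<f_\theta^{(t)}/2$ for some $t\le j+k$. Splitting according to the first such $t$ shows that its probability under $\theta'$ is at most half its probability under $\theta$. These probabilities differ by at most $1/16$, so the probability under $\theta$ is at most $1/8$.

Let $Y\in[0,1]$ be the fraction of the prior mass of $B_k(\theta)$ for which $F(\theta')$ does not occur. Then $E^\dagger(Y)\ge7/8$ and $\min_t\Lambda_t\ge a(k)Y/2$. By (6) and (7),

$$
{\Pr}^*(j\in S_{j+k})\ge E^\dagger(Y;\ \max_tX_t\le8\mathrm e)\,\min\Big\{1,\frac{a(k)p}{32\mathrm e\alpha}\Big\}\ge\frac34\min\Big\{1,\frac{a(k)p}{32\mathrm e\alpha}\Big\}.
$$

Multiplying by $3/16$ proves (5).

*Part (b).* Here $\ell<a(1)/16\le1/16$. On $R_j$ we have $\xi_j(C)\ge1$, so (4) gives

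$$
\Pr(R_j,\ j\in S_{j+1})\le E\{\xi_j(C)\rho_{j+1}(j)\}\le p/\alpha .
$$

If $\alpha\ge32p$, lemma 2 with $k=1$ yields $\ell\ge(n-1)p\,a(1)/8\ge a(1)/16$, which is a contradiction. Hence $\alpha<32p$. Also $\Pr(S_n\ne\emptyset)\ge1-\ell$, so part (a) applies. Its terms with $k\le L/32$ are each at least $a(k)/32$. ∎

## Appendix D: Proofs of theorem 4 and corollary 1

For any event $A$ determined by $\mathbf y_{1:j+k}$,

$$
E\min\{1,\pi_{j+k}(j)/\alpha_k\}\le\Pr(A)+\Pr(C_{j+k}=j,\ A^c)/\alpha_k.\tag{8}
$$

We use this to show that $V\le Kmn$. The terms of (1) with $j=0$ or with age $k\le m$ contribute at most $n+mn$. For the others, put

$$
h_k=m\min\{(k/m)^{1/4},\ (pk)^{-1/2},\ (pk)^{-2}\}.
$$

Let $D_r$ compare the blocks $\mathbf y_{j-r+1:j}$ and $\mathbf y_{j+1:j+r}$. If $h_k<r_0$, take $A=\emptyset$. Otherwise let $A$ be the event that

$$
D_r>(r/h_k)^{1/3}\quad\text{for every power of two }r\text{ with }h_k\le r\le\min(j,k).
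$$

*The second term of (8).* Given $C_{j+k}=j$, the right-hand blocks come from a new segment that is independent of $\mathbf y_{1:j}$. Condition 2(b) and a geometric sum give

$$
\Pr(A^c\mid C_{j+k}=j)\le K_0\sum_r(r/h_k)^{d/3}r^{-d/2}\le Kh_k^{-d/2}.
$$

The final bound is trivially true when $h_k<r_0$.

Now $\Pr(C_{j+k}=j)\le2p\,\mathrm e^{-pk}$ and $\alpha_k=kp\,m^{-1-d/2}$. For each $j$, the sum of the second terms over $k>m$ is therefore at most

$$
Km\sum_{k>m}\frac{\mathrm e^{-pk}}k\Big(\frac m{h_k}\Big)^{d/2}\le Km\sum_{k>m}\frac{\mathrm e^{-pk}}k\Big\{\Big(\frac mk\Big)^{d/8}+(pk)^{d/4}+(pk)^d\Big\}\le Km .
$$

The last step follows by grouping $k$ into dyadic blocks.

*The first term of (8).* We may assume that $h_k\ge r_0$. Let $G$ be the largest integer $g\le\min(j,k)$ such that the open interval $(j-g,j+g)$ contains no changepoint. If $G\ge2h_k$, one of the scales in the definition of $A$ satisfies $G/2<r\le G$. Both blocks at that scale lie in one segment. Condition 2(a) thus gives, for all values of $G$,

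$$
\Pr(A\mid C)\le K\min(1,h_k^2/G^2).
$$

For $g<\min(j,k)$, the event $G=g$ requires a changepoint at $j-g$ or $j+g$, so it has probability at most $2p$. Hence

$$
\Pr(A)\le K\{ph_k+h_k^2/k^2+\min(1,h_k^2/j^2)\}.
$$

The last term sums over $j$ to at most $Kh_k\le Knph_k$, because $np\ge1$. It remains to note that

$$
\sum_kph_k\le m\int_0^\infty\min(x^{-1/2},x^{-2})\,\mathrm dx=3m,\qquad \sum_{k>m}\frac{h_k^2}{k^2}\le\sum_{k>m}\Big(\frac mk\Big)^{3/2}\le3m .
$$

Thus $V\le Kmn$. Since $\eta m=p\,m^{-d/2}$, theorem 1 gives the first assertion of theorem 4.

With the limit on $W$, the expected work is at most

$$
E(W\mathbb 1_{\mathcal U})+\Pr(\mathcal U^c)/\eta\le n+2V .
$$

The error increases by at most $\Pr(W>1/\eta)\le\Pr(\mathcal U^c)+\eta V$. This proves the second assertion. ∎

*Proof of corollary 1.* For the upper bound, apply theorem 4 with $m$ a sufficiently large constant multiple of $m^*$.

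For the lower bound, let an algorithm have cost $m$ and error at most $\varepsilon$. Then $m\ge1-\ell\ge7/8$, so $k=\lceil64m\rceil\le66m$. If $m>m^*/132$ there is nothing to prove. Otherwise $k\le L/2$, and theorem 2 with condition 1 gives $\varepsilon\ge np\,\kappa_0k^{-d/2}/16$. Hence $m\ge\kappa m^*$. ∎

## Appendix E: Proof of theorem 5

We bound $V$ by using (8). Write $\lesssim$ for an inequality up to a factor $K\{\log(2L)\}^K$, and put $b=\max(1-d/2,0)$. Particle 0 contributes at most $n$. For $k>2L\log L$ take $A=\emptyset$; these ages contribute at most $2L^{-2}/\alpha$ for each $j$.

For the remaining $k$, consider the statistics $D_r$ of Section 4.1 for the blocks on either side of $j$, at powers of two $r\le\min(j,k)$. Their noise components, before taking norms, are $N(0,2\mathbf I_d)$. Choose $z\lesssim1$ such that, with probability at least $1-p$, all these components have norm at most $z$. Let

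$$
A=\{D_1>z\}\cup\bigcup_{2r\le\min(j,k)}\{D_r>z,\ D_{2r}\le5z\}.
$$

*The first term of (8).* When the noise bound holds, $D_r>z$ requires a changepoint in $(j-r,j+r)$. For $r=1$ this has probability $p$.

Given such a changepoint, let $N\ge1$ be the number of changepoints in $(j-2r,j+2r)$. At least $r$ observations in one of the two blocks of length $2r$ belong to segments that do not meet the other block, and there are at most $N$ such segments. Given the changepoints, the difference of the block means is therefore Gaussian, with variance at least $\delta^2/(4N)$ in each of its independent coordinates. So $D_{2r}\le5z$ has conditional probability at most $KN^{d/2}(z/\sqrt r)^d$.

Since $N$ is binomial and $rp\lesssim1$, we have $E(N^{d/2})\le E(N^d)\lesssim rp$. Summing over $r$ gives $\Pr(A)\lesssim pL^b$. The sum over $k\le2L\log L$ is then $\lesssim L^b$.

*The second term of (8).* Condition on $C_{j+k}=j$. Let $\Delta$ be the norm of the change in mean at $j$, and let $G=\min(k,j-C_j)$. Suppose that the noise bound holds and that $\Delta\sqrt G\ge4z$. Let $r$ be the least power of two with $\Delta\sqrt r>2z$.

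If $r=1$ then $D_1>z$. Otherwise $2r\le16z^2/\Delta^2\le G$, so $D_r>z$ and $D_{2r}\le5z$. In both cases $A$ occurs. The change in mean has a bounded density and is independent of $G$, so

$$
\Pr(A^c\mid C_{j+k}=j)\lesssim p+E(G^{-d/2})\le p+k^{-d/2}+j^{-d/2}\mathbb 1_{\{j<k\}}+p\sum_{g\le k}g^{-d/2}.
$$

Multiply by $p/\alpha$ and sum over $j\le n$ and $k\le2L\log L$. As $np\ge1$, the result is $\lesssim n(p/\alpha)L^b$. Theorem 1 completes the proof. ∎
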